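\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lh}{\widehat{\lambda}}

\begin{document}

\title{Tabulating the finite-horizon Bernoulli bandit index\\ in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bernoulli bandit with horizon $T$ has about $T^3/6$ relevant values of the finite-horizon counterpart of the Gittins index. Ni\~no-Mora's algorithm computes them exactly in $O(T^6)$ time and $O(T^5)$ space, and the calibration method computes them within $\eps$ in $O(T^3/\eps)$ time. This paper asks whether an accurate table costs much more to compute than to write down, and shows that it does not. For a class of priors that includes all Beta priors and their finite mixtures, and for any discount factor, the whole table can be computed within $\eps$ by $O(T^3\log^4T\,\log^3(T/\eps))$ operations on numbers of $O(\log(T/\eps))$ bits. This is optimal up to logarithmic factors, and the method also applies to the classic tables of Gittins indices. For every nondegenerate prior, the exact table can be computed in $O(T^4\log^2T)$ arithmetic operations and $O(T)$ space. Under the $k$-cycle hypothesis, nearly linear time is impossible for general projects with the same sparsity and growth of the state space.
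\end{abstract}

\section{Introduction}
\label{s:intro}
This paper concerns the cost of tabulating the index that solves the finite-horizon one-armed Bernoulli bandit problem. For each entry of the table, existing methods spend a power of the horizon or a power of the inverse accuracy. We give an algorithm whose cost per entry is polylogarithmic in both.

\subsection{The Bernoulli bandit and its index}
A project yields a success, worth one unit, with an unknown probability $\Theta$. We assume throughout that the prior of $\Theta$ is \emph{nondegenerate}, meaning that its support has at least two points in $(0,1)$. The state is the pair $c=(s,f)$ of observed numbers of successes and failures. Write $|c|\triangleq s+f$, $e_1\triangleq(1,0)$, $e_2\triangleq(0,1)$, and
\[
m(c)\triangleq\Ex\big[\Theta^s(1-\Theta)^f\big],\qquad R(c)\triangleq m(c+e_1)/m(c).
\]
When engaged at $c$, the project earns the posterior mean $R(c)$ in expectation. Its state $X(\cdot)$ then moves to $c+e_1$ with probability $R(c)$, and to $c+e_2$ otherwise. For a discount factor $0<\beta\le1$, the \emph{average-productivity index} with $d$ periods to go is
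\begin{equation}
\label{eq:index}
\lambda^*(d,c)\triangleq\max_{1\le\tau\le d}
\frac{\Ex_c\big[\sum_{v=0}^{\tau-1}\beta^vR(X(v))\big]}{\Ex_c\big[\sum_{v=0}^{\tau-1}\beta^v\big]},
\end{equation}
where $\tau$ ranges over stopping times. The index is due to \citet{bjk}. As $d\to\infty$ it increases to the Gittins index \citep{gi79}. It also gives a priority rule for multiarmed problems, which has been studied, e.g., for clinical trials \citep{vbw}.

With horizon $T\ge2$, the rule may call for any of the $T(T+1)(T+2)/6$ \emph{relevant} values, those with $d+|c|\le T$. The input consists of $\beta$ and the means $R(c)$ for $|c|<T$. As in \citet{nm11}, time is the number of arithmetic operations (AOs), comparisons included, and space excludes input and output.

\subsection{The cost of an index value}
\citet{nm11} gives an exact algorithm for this table and compares it with approximate computation by calibration. The first costs $O(T^3)$ per entry. The second costs $O(1/\eps)$ per entry, so each further digit multiplies the work by ten. Must one pay either price? We prove the following.
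\begin{itemize}
\item The exact table can be computed in $O(T\log^2T)$ time per entry, with $O(T)$ space in all (Theorem~\ref{th:exact}).
\item For Beta and other smooth priors, the table can be computed within $\eps$ in $O(\log^4T\,\log^3(T/\eps))$ time per entry, with rounding errors accounted for (Theorem~\ref{th:main}). This is the main result.
\item Sparsity and quadratic growth of the state space, which are all that the earlier exact algorithm uses, do not suffice for a cost of $T^{1-\eta}$ per entry with $\eta>0$, unless the $k$-cycle hypothesis fails (Proposition~\ref{pr:hard}).
\end{itemize}

Both algorithms work on the stopping boundary alone, where the reward and work measures solve a triangular system. We show that optimality keeps the boundary from rising quickly, and that the system then reduces to a recursion of polylogarithmic dimension. The transfer matrices of this recursion are small enough to be stored for all the boundaries that arise.

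Section~\ref{s:prev} discusses earlier methods. Section~\ref{s:exact} derives the boundary equation and the exact algorithm. Section~\ref{s:compress} compresses the equation, and Section~\ref{s:fast} builds the nearly linear algorithm on it. Section~\ref{s:hard} treats general projects, and Section~\ref{s:concl} concludes.

\section{Previous approaches to the index table}
\label{s:prev}
\subsection{Approximate methods}
The calibration method solves the one-armed problem by dynamic programming for each charge $\lambda$ in a grid; see \citet{gi79} and \citet[Sec.~2.1]{nm11}. With mesh $\eps$ it takes $O(T^3/\eps)$ time. \citet{edw} instead runs a bisection for each state, which for the present table takes $O(T^5\log(1/\eps))$ time.

In option pricing, \citet{ahmad} solve a single stopping problem on a binomial tree in $O(T\log^2T)$ time, by divide and conquer along the exercise boundary with the fast Fourier transform (FFT). Even with such a solver, calibration would take order $T^2/\eps$ time, and bisection order $T^4$. For each $d\le T/2$ there are order $T^2$ index values in $[0,1]$, so telling them apart requires $\eps=O(T^{-2})$. At that accuracy both methods remain a factor $T$ above the size of the table.

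\subsection{Exact methods}
The recursive adaptive-greedy algorithm of \citet[Sec.~4]{nm11} takes $O(T^6)$ time and $O(T^5)$ space. We know of no better published bounds for this table. Splitting it into $T$ independent triangles, as below, and evaluating each greedy step by dynamic programming would give $O(T^5)$ time. The $O(n^{2.5286})$ Gittins-index algorithm of \citet{ggk} for $n$-state projects does not help, as a triangle has order $T^2$ states.

\subsection{Techniques drawn from elsewhere}
Our boundary equation is a discrete form of the classical renewal equation for boundary crossing; see, e.g., \citet{durbin}. Its exact solution in Lemma~\ref{l:fft} follows the idea of \citet{ahmad}. Quadrature on geometrically graded panels and sum-of-exponentials approximation are established tools for the heat kernel \citep{gl,jgw}. The data structure in Section~\ref{s:fast} is a range tree \citep{bentley}. Lemma~\ref{l:stable} uses the decomposition at successive index minima that underlies the proof of the index theorem in \citet{weber}.

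\section{Exact index computation along the stopping boundary}
\label{s:exact}
\subsection{Reduction to staircases}
The sum $H=d+|c|$ does not change while the project is played. The table therefore splits into independent triangles, one for each $H=1,\dots,T$. Fix $H$ and let
\[
\mathbb X_H\triangleq\{c\colon|c|<H\},\qquad\lambda_H(c)\triangleq\lambda^*(H-|c|,c).
\]
\emph{Layer} $t$ consists of the states with $|c|=t$. Within a layer, a state is \emph{above} another if it has more successes.

Given a continuation set $A\subseteq\mathbb X_H$, start at $c$ and stop at the first time $v\ge1$ with $X(v)\notin A$. Let $r^A(c)$ and $w^A(c)$ be the resulting numerator and denominator in (\ref{eq:index}). These are the modified reward and work measures of \citet{nm11}. They depend only on the part of $A$ in layers after that of $c$. Put
\[
q^A(c;\lambda)\triangleq r^A(c)-\lambda w^A(c),\qquad q(c;\lambda)\triangleq\max_Aq^A(c;\lambda).
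\]
We use two standard facts, which remain true if the rewards are changed arbitrarily.
\begin{itemize}
\item[(F1)] Since $1\le w^A(c)\le H$, the function $q(c;\cdot)$ has slopes in $[-H,-1]$. Its root is $\lambda_H(c)$.
\item[(F2)] Suppose that, in the layers after that of $c$, the set $A$ contains all states of index greater than $\lambda$ and none of index less than $\lambda$. Then, by dynamic programming, $q^A(c;\lambda)=q(c;\lambda)$.
\end{itemize}

The next result is a quantitative form of the stay-with-a-winner property of \citet{bjk}. Let $V(c)>0$ be the posterior variance of $\Theta$ at $c$.

\begin{lemma}
\label{l:gap}
For $|c|\le H-2$, both $\lambda_H(c+e_1)-\lambda_H(c)$ and $\lambda_H(c)-\lambda_H(c+e_2)$ are at least $V(c)/H$.
\end{lemma}
\begin{proof}
By Bayes' rule, $R(c+e_1)-R(c)=V(c)/R(c)$ and $R(c)-R(c+e_2)=V(c)/(1-R(c))$. Both are at least $V(c)$. For fixed $\lambda$ we have $q(c;\lambda)=q_{H-|c|}(c)$, where $q_0\equiv0$ and
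\[
q_d(c)=R(c)-\lambda+\beta\big[R(c)\,q_{d-1}^+(c+e_1)+(1-R(c))\,q_{d-1}^+(c+e_2)\big].
\]
By induction on $d\ge1$, $q_d(c+e_1)\ge q_d(c)\ge q_d(c+e_2)+V(c)$. Indeed, passing from $c+e_2$ to $c$, or from $c$ to $c+e_1$, raises the reward by at least $V(c)$, lowers neither successor's value, and shifts probability to the better successor.

Since $q_d\ge q_{d-1}$ for $d\ge2$, we obtain $q(c;\lambda)\ge V(c)$ at $\lambda=\lambda_H(c+e_2)$. At $\lambda=\lambda_H(c+e_1)\ge R(c+e_1)$ neither successor has positive value, so $q(c;\lambda)=R(c)-\lambda\le-V(c)$. Now apply (F1).
\end{proof}

Call a set $A$ of states in layers $t_0,\dots,H-1$ a \emph{staircase} if it is upward closed in each of these layers and
\[
c+e_2\in A\ \Longrightarrow\ c\in A\ \Longrightarrow\ c+e_1\in A,\qquad t_0\le|c|\le H-2.
\]
If layer $t\ge t_0$ is not contained in $A$, let $y_t$ be its highest state outside $A$, and write $y_t^+\triangleq y_t+e_1-e_2$. For $t\le H-2$ we have $y_t+e_2\notin A$. Also, either $y_t$ is the top of its layer, or $y_t^+\in A$ and so $y_t^++e_1\in A$. Hence $y_{t+1}$ exists and $y_{t+1}-y_t\in\{e_1,e_2\}$. Thus the $y_t$ form a lattice path, the \emph{boundary} of $A$. On a lattice path, call $y_t$ a \emph{corner} if $t=H-1$ or $y_{t+1}=y_t+e_2$.

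\subsection{The boundary equation}
Let $(y_t)$ be any lattice path ending in layer $H-1$, with $|y_t|=t$. Let $h_d\triangleq\sum_{v<d}\beta^v$. Define row vectors $\phi_t$ and a unit upper triangular matrix $\mathbf F$ by
\[
\phi_t\triangleq h_{H-t}\,\big(R(y_t),\,1\big),\qquad
F(t,u)\triangleq\beta^{u-t}\,\Pb_{y_t}\{X(u-t)=y_u\},\quad t\le u.
\]
The \emph{boundary equation}, for unknown row vectors $\sigma_t$, is
\begin{equation}
\label{eq:bdry}
\sum_{u\ge t}F(t,u)\,\sigma_u=\phi_t .
\end{equation}
Throughout, $\|\cdot\|$ denotes the maximum absolute row sum.

\begin{lemma}
\label{l:bdry}
\textup{(a)} $\|\mathbf F^{-1}\|\le2$, and the same holds for every principal submatrix on consecutive layers.

\textup{(b)} Suppose that $y_t$ is a corner and that, in the layers after $t$, the set $A$ consists of the states above the path. Then $\sigma_t=\big(r^A(y_t),w^A(y_t)\big)$.
\end{lemma}
\begin{proof}
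(a) For $t<u$, let $N(t,u)$ be $\beta^{u-t}$ times the probability that the project, started at $y_t$, first returns to the path in layer $u$. Conditioning on the first return gives $\mathbf F=\mathbf I+\mathbf N\mathbf F$. So $\mathbf F^{-1}=\mathbf I-\mathbf N$, and $\|\mathbf N\|\le1$. The argument applies to any segment of the path.

(b) After one step from a corner, the project is on or above the path. Its height over the path changes by at most one per step. It therefore leaves $A$ exactly at its first return, or at the horizon if there is none. The posterior mean is a martingale, so $\phi_u$ gives the reward and work of playing from $y_u$ to the horizon. Subtracting what would be earned after the first return gives $(r^A(y_t),w^A(y_t))=\phi_t-\sum_{u>t}N(t,u)\phi_u=\sigma_t$.
\end{proof}

For example, take the uniform prior, $\beta=1$, $H=3$, and the path $(0,0),(0,1),(1,1)$. Then $F(0,1)=1/2$ and $F(0,2)=F(1,2)=1/3$. Back substitution gives $\sigma_0=(13/12,11/6)$, whose ratio is $\lambda^*(3,(0,0))=13/22$.

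The kernel has a product form. For a parameter $\theta\in(0,1)$, write $\bar\theta\triangleq1-\theta$ and define the Laurent polynomials
\[
D_t(z)\triangleq\beta(\bar\theta+\theta z)\times
\begin{cases}
R(y_t)/(\theta z)&\text{if }y_{t+1}=y_t+e_1,\\
(1-R(y_t))/\bar\theta&\text{if }y_{t+1}=y_t+e_2,
\end{cases}
\qquad \Pi_{tu}\triangleq D_t\cdots D_{u-1}.
\]
If $y_u-y_t=(j,k-j)$, then
\begin{equation}
\label{eq:Pi}
\Pi_{tu}(z)=\beta^k\,\frac{m(y_u)}{m(y_t)}\,\frac{(\bar\theta+\theta z)^k}{(\theta z)^j\,\bar\theta^{\,k-j}} .
\end{equation}
Each of the $\binom kj$ routes from $y_t$ to $y_u$ has probability $m(y_u)/m(y_t)$. Hence $F(t,u)$ is the constant term $[z^0]\Pi_{tu}$, for every $\theta$. With $Z_t\triangleq\sum_{u>t}\Pi_{tu}\sigma_u$, equation (\ref{eq:bdry}) becomes
\begin{equation}
\label{eq:rec}
Z_{H-1}=0,\qquad\sigma_t=\phi_t-[z^0]Z_t,\qquad Z_{t-1}=D_{t-1}(Z_t+\sigma_t).
\end{equation}

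\subsection{An $O(T^4\log^2T)$ adaptive-greedy algorithm}
We multiply polynomials by the FFT, with roots of unity as constants. Allowing only rational operations would add a factor $\log\log T$ to the time \citep{ck}.

\begin{lemma}
\label{l:fft}
Equation \textup{(\ref{eq:bdry})} can be solved in $O(T\log^2T)$ time and $O(T)$ space.
\end{lemma}
\begin{proof}
Take $\theta=1/2$. For $a<b$ let $Y_{ab}\triangleq\sum_{a<u\le b}\Pi_{au}\sigma_u$, so that $Z_a=\Pi_{ab}Z_b+Y_{ab}$. The exponents in $\Pi_{ab}$ and $Y_{ab}$ are at most $b-a$ in modulus. We give a procedure that receives the terms of $Z_b$ with exponents in that range, and returns $\Pi_{ab}$, $Y_{ab}$ and the $\sigma_u$ for $a<u\le b$.

If $b-a=1$, use (\ref{eq:rec}). Otherwise let $l=\lfloor(a+b)/2\rfloor$ and call the procedure on $(l,b)$. The terms of $Z_l=\Pi_{lb}Z_b+Y_{lb}$ with exponents at most $l-a$ in modulus involve only the given terms of $Z_b$. Compute them, and call the procedure on $(a,l)$. Return $\Pi_{ab}=\Pi_{al}\Pi_{lb}$ and $Y_{ab}=Y_{al}+\Pi_{al}Y_{lb}$.

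Apart from its two recursive calls, the procedure performs a bounded number of multiplications of polynomials with $O(b-a)$ terms. This gives both bounds. The call on the whole path also yields $Z_a=Y_{a,H-1}$ in its first layer $a$, and hence $\sigma_a$.
\end{proof}

Table~\ref{t:bag} combines this solver with the adaptive-greedy scheme. The set $A$ is stored as its boundary.

\begin{table}[htb]
\caption{Boundary adaptive-greedy algorithm for triangle $H$.}
\label{t:bag}
\begin{center}
\fbox{\begin{minipage}{5in}
\textbf{ALGORITHM} $\mathrm{BAG}_H$\\
\textbf{Output:} $\{\lambda_H(c)\colon c\in\mathbb X_H\}$
\begin{tabbing}
$A:=\emptyset$\\
\textbf{while} \= $A\ne\mathbb X_H$ \textbf{do}\\
\> solve (\ref{eq:bdry}) on the boundary of $A$, obtaining $\sigma_t=(r_t,w_t)$\\
\> \textbf{pick} a corner $y_t$ that maximizes $r_t/w_t$\\
\> $\lambda_H(y_t):=r_t/w_t$; \ $A:=A\cup\{y_t\}$\\
\textbf{end}
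\end{tabbing}
\end{minipage}}
\end{center}
\end{table}

\begin{theorem}
\label{th:exact}
For every nondegenerate prior, algorithms $\mathrm{BAG}_1,\dots,\mathrm{BAG}_T$ compute all relevant index values exactly, in $O(T^4\log^2T)$ time and $O(T)$ space.
\end{theorem}
\begin{proof}
Assume inductively that no state outside $A$ has a larger index than a state in $A$. By Lemma~\ref{l:gap}, $A$ is a staircase. Let $c$ have the largest index $\lambda$ outside $A$. By the same lemma, $c$ lies on the boundary. Moreover, unless $|c|=H-1$, we have $c+e_1\in A$ and $c+e_2\notin A$. So $c$ is a corner, and its ratio is $\lambda$ by Lemma~\ref{l:bdry}(b) and (F2).

The ratio of any corner is at most its index, which is at most $\lambda$. The chosen corner thus has ratio and index equal to $\lambda$, and the induction continues. There are $O(T^3)$ steps in all, and Lemma~\ref{l:fft} bounds the cost of each.
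\end{proof}

\section{Compressing the boundary equation}
\label{s:compress}
The polynomials $Z_t$ have order $T$ coefficients. This section shows that, along a nearly optimal boundary, it is enough to know their values at polylogarithmically many points.

\subsection{Smooth priors and nearly exact rankings}
\begin{assumption}
\label{as:prior}
The prior has a positive, continuously differentiable density $g$ on $(0,1)$. For a given constant $K\ge1$, we have $g(1/2)\ge1/K$ and $p(1-p)\,|g'(p)|\le Kg(p)$ for all $p$.
\end{assumption}

This holds for every Beta prior, for every density that is positive and continuously differentiable on $[0,1]$, and for finite mixtures of these. It is in force in Sections~\ref{s:compress} and~\ref{s:fast}. The letter $C$ denotes constants that depend only on $K$, in a computable way, and may change from line to line. The same applies to constants in $O(\cdot)$. For $c=(s,f)$ let $L(c)\triangleq\max_pp^s(1-p)^f$.

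\begin{lemma}
\label{l:post}
For $c=(s,f)$ with $t=|c|<T$\textup{:}
\begin{itemize}
\item[\textup{(a)}] $|tR(c)-s|\le K+1$.
\item[\textup{(b)}] $T^{-C}L(c)\le m(c)\le L(c)$.
\item[\textup{(c)}] $R(c)(1-R(c))\ge V(c)\ge T^{-C}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The derivative of $p^{s+1}(1-p)^{f+1}g(p)$ is
\[
p^s(1-p)^fg(p)\,\big[s+1-(t+2)p+p(1-p)g'(p)/g(p)\big].
\]
It is integrable, so the function has limits at $0$ and $1$. These vanish because $g$ is integrable. Integrating the derivative gives $|s+1-(t+2)R(c)|\le K$, which implies (a).

(b, c) The inequalities $m\le L$ and $V\le R(1-R)$ are clear. Integrating the bound on $g'/g$ gives $g(p)\ge(p(1-p))^K/K$. Let $\hat p$ attain $L(c)$, and consider $p=(1-1/T)\hat p+p'/T$ with $1/4\le p'\le3/4$. On this interval, which has length $1/(2T)$,
\[
p^s(1-p)^f\ge(1-1/T)^tL(c)\ge L(c)/e,\qquad g(p)\ge(8T)^{-K}/K.
\]
This proves (b). As $m\le L$, it also shows that the posterior density is at least $T^{-C}$ on the interval, which proves (c).
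\end{proof}

Thus the gaps in Lemma~\ref{l:gap} are at least some $\gamma=T^{-C}\le1$. We assume from now on that
\begin{equation}
\label{eq:eps}
\eps\le\gamma/(8T^2).
\end{equation}
Decreasing a given $\eps\in(0,1)$ to this level changes $\log(T/\eps)$ by at most a constant factor.

A \emph{ranking} of layers $t_0,\dots,H-1$ is a list $c_1,c_2,\dots$ of their states, with labels $\lh(c_1)\ge\lh(c_2)\ge\cdots$. Its \emph{prefixes} are the sets $A_k\triangleq\{c_1,\dots,c_k\}$. Call the ranking \emph{$\eps$-exact} if its labels are the exact indices of a \emph{perturbed project}, which has the same transitions and has rewards within $\eps$ of $R$. In that case $|\lh-\lambda_H|\le\eps$ by (\ref{eq:index}). Since $2\eps<\gamma$, every prefix is then a staircase.

\subsection{Regularity of the boundary}
Fix a prefix $A$ of an $\eps$-exact ranking. Say that $A$ \emph{splits} a ranked layer if that layer has states both inside and outside $A$. It then splits all later layers. Suppose that some layer is split, and let $(y_t)$ be the boundary of $A$. We choose the parameter in (\ref{eq:Pi}) to be
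\[
\theta\triangleq R(y_{H-1}).
\]
By Lemma~\ref{l:post}(c), $\theta\bar\theta\ge T^{-C}$. For $c=(s,f)$ and complex $\xi$, define
\[
x(c)\triangleq s-\theta|c|,\qquad J(c)\triangleq\theta^s\bar\theta^f/m(c),\qquad
M(\xi)\triangleq\bar\theta e^{-\theta\xi}+\theta e^{\bar\theta\xi}.
\]
By Jensen's inequality, $M\ge1$ on the real line. With $k=u-t$ and $\Delta=x(y_u)-x(y_t)$, formula (\ref{eq:Pi}) reads
\begin{equation}
\label{eq:PiJ}
\Pi_{tu}(e^\xi)=\beta^k\,\frac{J(y_t)}{J(y_u)}\,M(\xi)^k\,e^{-\Delta\xi}.
\end{equation}

Part (a) of the next lemma says that $\theta$ remains a plausible value of $\Theta$ all along the boundary. Part (b) says that the boundary cannot rise much faster than a random walk with success probability $\theta$.

\begin{lemma}
\label{l:reg}
For split layers $t\le u$\textup{:}
\begin{itemize}
\item[\textup{(a)}] $T^{-C}\le J(y_t)\le T^C$.
\item[\textup{(b)}] $e^{\alpha\Delta}\le T^CM(\alpha)^k$ for $0\le\alpha\le1/2$.
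\end{itemize}
\end{lemma}
\begin{proof}
Let $K_1\triangleq3K+5$. We start with three observations. First, Lemma~\ref{l:post}(a) gives
\begin{equation}
\label{eq:o1}
x(c)\le-K_1\ \Longrightarrow\ R(c)\le\theta-1/T .
\end{equation}
Second, $y_{H-1}^+$ is ranked ahead of $y_t$. Since $\lambda_H\ge R$, with equality in the last layer, it follows that $R(y_t)\le R(y_{H-1}^+)+2\eps$. By Lemma~\ref{l:post}(a), $(H-1)\big(R(y_{H-1}^+)-\theta\big)\le2K+3$. Applying that lemma also at $y_t$ yields, in every split layer,
\begin{equation}
\label{eq:o2}
x(y_t)\le K_1 .
\end{equation}
Third, let $\ell$ be the least label in $A$, so that $\ell\ge\lh(y_{H-1})\ge\theta-\eps$. By (F2), the perturbed project has $q^A(y_t^+;\ell)\ge0$. In the original project, therefore,
\begin{equation}
\label{eq:o3}
q^A(y_t^+;\theta)\ge-2T\eps\ge-1/(2T).
\end{equation}
In the rest of the proof, $c=(s,f)$ denotes $y_t^+$.

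(a) The upper bound follows from Lemma~\ref{l:post}(b). As $y_t+e_1=c+e_2$, we have $m(y_t)R(y_t)=m(c)(1-R(c))$, and so $J(y_t)\ge\bar\theta R(y_t)J(c)$. It remains to show that $J(c)\ge T^{-C}$.

Suppose that $x(c)\le-K_1$. Then $s/t<\theta$, so the likelihood $p^s(1-p)^f$ decreases on $[\theta,1]$. The posterior probability that $\Theta>\theta$ is thus at most $J(c)$. At charge $\theta$, the first play nets at most $-1/T$ by (\ref{eq:o1}). Given $\Theta$, each later play nets $\Theta-\theta$ in expectation. Hence $q^A(c;\theta)\le-1/T+TJ(c)$, and (\ref{eq:o3}) gives $J(c)\ge1/(2T^2)$.

Otherwise $|x(c)|\le K_1+1$, by (\ref{eq:o2}). Since $m\le L$,
\[
-\ln J(c)\le s\ln\frac{s}{t\theta}+f\ln\frac{f}{t\bar\theta}.
\]
If $x=x(c)\ge0$, the second term is nonpositive. Writing $s=t\theta+x$ and using $s\le t$ bounds the first by $x+x\ln(1/\theta)\le C\ln T$. The case $x<0$ is symmetric.

(b) Let $\kappa\triangleq\Delta-2K_1-1$. We may assume $\kappa>0$, since $M(\alpha)\ge1$. By (\ref{eq:o2}),
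\[
x(c)+\kappa=x(y_u)-2K_1\le-K_1 .
\]
Run the project from $c$ for $k$ steps without stopping. Let $E$ be the event that $x(X(v))>x(c)+\kappa$ for some $v\le k$. Until this happens, the success probability is less than $\theta$, by (\ref{eq:o1}). So $e^{\alpha[x(X(v))-x(c)]}M(\alpha)^{-v}$, stopped at that time, is a supermartingale. It follows that
\[
\Pb_c(E)\le e^{-\alpha\kappa}M(\alpha)^k .
\]
Outside $E$, the state $X(k)$ lies below $y_u$. The project has then left $A$ by time $k$, and every play before that has $R-\theta<0$. Hence $q^A(c;\theta)\le-1/T+T\,\Pb_c(E)$, and (\ref{eq:o3}) gives $\Pb_c(E)\ge1/(2T^2)$. Comparing the two bounds on $\Pb_c(E)$ proves (b).
\end{proof}

Lemma~\ref{l:reg}(b) does not limit how fast the boundary falls. Accordingly, we bound (\ref{eq:PiJ}) in sectors on one side of the imaginary axis. Let
\[
\mathcal S\triangleq\{-\alpha+\mathrm i\psi\colon|\psi|\le4,\ 0\le\alpha\le|\psi|/8\}\ \cup\ \{\xi\colon|\xi|\le2/T\}.
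\]

\begin{lemma}
\label{l:sector}
For split layers $t\le u$ and $\xi\in\mathcal S$, we have $|\Pi_{tu}(e^\xi)|\le T^C$.
\end{lemma}
\begin{proof}
If $|\xi|\le2/T$, use (\ref{eq:PiJ}) and Lemma~\ref{l:reg}(a), with $|M(\xi)|\le e^{|\xi|}$ and $|\Delta|\le k\le T$. For $\xi=-\alpha+\mathrm i\psi$ in the sectors, Lemma~\ref{l:reg} gives
\[
|\Pi_{tu}(e^\xi)|\le T^C\big(|M(\xi)|\,M(\alpha)\big)^k .
\]
Direct calculation shows that
\begin{align*}
|M(\xi)|^2&=M(-\alpha)^2-2\theta\bar\theta\,e^{(2\theta-1)\alpha}(1-\cos\psi),\\
M(\alpha)M(-\alpha)&=1+2\theta\bar\theta(\cosh\alpha-1)\le1+2\theta\bar\theta\alpha^2 .
\end{align*}
Here $\alpha\le1/2$, so $2e^{(2\theta-1)\alpha}\ge1$. Also $M(\alpha)\ge1$, and $1-\cos\psi\ge\psi^2/10$ for $|\psi|\le4$. Therefore
\[
|M(\xi)|^2M(\alpha)^2\le1+\theta\bar\theta\,(5\alpha^2-\psi^2/10)\le1 . \qedhere
\]
\end{proof}

\subsection{A recursion of polylogarithmic dimension}
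Call a lattice path \emph{admissible} if it is the boundary of a prefix of an $\eps$-exact ranking from some split layer $t$ onward, possibly preceded by the single state $y_t-e_2$. On such a path we always take $\theta=R(y_{H-1})$.

\begin{proposition}
\label{pr:quad}
For $0<\delta_1<1$ there are $Q=O(\log T\,\log(T/\delta_1))$ complex nodes $z_l$ and weights $\omega_l$, depending only on $K$, $T$ and $\delta_1$, with $\sum_l|\omega_l|\le2$ and $1/e\le|z_l|\le1$, such that on every admissible path
\[
|\Pi_{tu}(z_l)|\le T^C\quad\text{and}\quad
\Big|F(t,u)-\sum_{l=1}^Q\omega_l\,\Pi_{tu}(z_l)\Big|\le\delta_1,\qquad t<u .
\]
\end{proposition}
\begin{proof}
The bound of Lemma~\ref{l:sector} holds on admissible paths, because the possible extra factor is at most $e/\bar\theta$ in modulus. Let $\Gamma$ consist of the two segments $\{\psi(-1/16\pm\mathrm i)\colon0\le\psi\le\pi\}$, oriented upward. Its image under the exponential map is a closed curve that winds once around $0$. Hence
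\[
F(t,u)=[z^0]\Pi_{tu}=\frac1{2\pi\mathrm i}\int_\Gamma\Pi_{tu}(e^\xi)\,d\xi .
\]
Cut each segment at $\psi=\pi(50/51)^j$, $j=1,2,\dots$, until $\psi\le1/T$. This gives $O(\log T)$ panels.

For each panel, consider the disc centered at its midpoint whose radius is the panel's length. This disc lies in $\mathcal S$. For the two panels that end at $0$, it lies in $\{|\xi|\le2/T\}$. For another panel, with midpoint parameter $\psi_0$, the radius is less than $\psi_0/32$. So its points $-\alpha+\mathrm i\psi$ satisfy $\psi_0/32\le\alpha\le3\psi_0/32$ and $31\psi_0/32\le|\psi|\le33\psi_0/32$.

By Cauchy's estimates, the integrand is within $2^{1-n}T^C$ of a polynomial of degree less than $n$ on each panel. Apply on each panel the $n$-point rule of \citet{fejer}, which has positive weights and is exact for such polynomials. The moduli of the resulting weights sum to the length of $\Gamma$ divided by $2\pi$, which is less than $2$. The total error is at most $2^{3-n}T^C$. Take $n=O(\log(T/\delta_1))$, and let the $z_l$ be the exponentials of the quadrature points.
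\end{proof}

Let $\mathbf D_t\triangleq\operatorname{diag}(D_t(z_l))$, let $\boldsymbol\omega$ be the row of weights, and let $\mathbf 1$ be a column of ones. We replace (\ref{eq:rec}) by the following recursion on $Q\times2$ matrices:
\begin{equation}
\label{eq:crec}
\mathbf Z_{H-1}=\mathbf 0,\qquad\widetilde\sigma_t=\phi_t-\boldsymbol\omega\mathbf Z_t,\qquad
\mathbf Z_{t-1}=\mathbf D_{t-1}(\mathbf Z_t+\mathbf 1\widetilde\sigma_t).
\end{equation}
It solves (\ref{eq:bdry}) with $\mathbf F$ replaced by the unit triangular matrix $\widetilde{\mathbf F}$ whose entries above the diagonal are $\sum_l\omega_l\Pi_{tu}(z_l)$. For $a<b$, it makes $\mathbf Z_a$ an affine function of $\mathbf Z_b$. We write this as
\[
\begin{bmatrix}\mathbf Z_a\\ \mathbf I_2\end{bmatrix}=\mathbf W_{ab}\begin{bmatrix}\mathbf Z_b\\ \mathbf I_2\end{bmatrix},
\qquad\text{where}\quad
\mathbf W_{t-1,t}\triangleq\begin{bmatrix}\mathbf D_{t-1}(\mathbf I-\mathbf 1\boldsymbol\omega)&\mathbf D_{t-1}\mathbf 1\phi_t\\ \mathbf 0&\mathbf I_2\end{bmatrix}
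\]
and $\mathbf W_{ab}\triangleq\mathbf W_{a,a+1}\cdots\mathbf W_{b-1,b}$. The \emph{transfer matrix} $\mathbf W_{ab}$ has order $Q+2$. It depends on the path only through $y_a,\dots,y_b$ and $y_{H-1}$.

\begin{lemma}
\label{l:transfer}
Let $\delta_1\le1/(4T)$. On every admissible path, $\|\widetilde\sigma_t-\sigma_t\|\le16T^2\delta_1$ and $\|\mathbf W_{ab}\|\le T^C$.
\end{lemma}
\begin{proof}
We have $\|\widetilde{\mathbf F}-\mathbf F\|\le T\delta_1\le1/4$. By Lemma~\ref{l:bdry}(a), $\widetilde{\mathbf F}$ and its principal submatrices on consecutive layers have inverses of norm at most $4$. The first bound follows from $\widetilde\sigma-\sigma=\widetilde{\mathbf F}^{-1}(\mathbf F-\widetilde{\mathbf F})\sigma$ and $\|\sigma\|\le2\|\phi\|\le4T$.

For the second, start (\ref{eq:crec}) from an arbitrary $\mathbf Z_b$. With $\boldsymbol\Pi_{tu}\triangleq\mathbf D_t\cdots\mathbf D_{u-1}$,
\[
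\mathbf Z_t=\boldsymbol\Pi_{tb}\mathbf Z_b+\sum_{t<u\le b}\boldsymbol\Pi_{tu}\mathbf 1\widetilde\sigma_u .
\]
So $(\widetilde\sigma_t)_{a<t\le b}$ solves a principal subsystem of $\widetilde{\mathbf F}$ with right-hand sides $\phi_t-\boldsymbol\omega\boldsymbol\Pi_{tb}\mathbf Z_b$. As $\|\boldsymbol\Pi_{tu}\|\le T^C$, these $\widetilde\sigma_t$, and then $\mathbf Z_a$, have norm at most $T^C(1+\|\mathbf Z_b\|)$.
\end{proof}

\section{Index computation in nearly linear time}
\label{s:fast}
A greedy step inspects up to $H$ corners, which we can no longer afford. We instead build a ranking layer by layer, from the last one backward, and place each new state by bisection. The compression is valid only while the ranking stays $\eps$-exact, so the errors must be controlled as we go.

\subsection{Inserting a layer}
Define the \emph{residual} of the $k$th state of a ranking by $\rho(c_k)\triangleq q^{A_{k-1}}\big(c_k;\lh(c_k)\big)$. It is unchanged when states of the same or earlier layers are inserted.

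\begin{lemma}
\label{l:stable}
A ranking whose residuals are at most $\eps/T$ in modulus is $\eps$-exact.
\end{lemma}
\begin{proof}
Start the project at a ranked state $c$. Let $\tau_c$ be the first time at which it reaches the horizon or a state ranked behind $c$. Call a time $v\ge1$ a \emph{record} if $X(v)$ is ranked behind all of $X(1),\dots,X(v-1)$. Set
\[
\eta(c)\triangleq\rho(c)-\Ex_c\Big[\sum_{\text{records }v<\tau_c}\beta^v\rho(X(v))\Big],
\qquad\text{so that }|\eta(c)|\le\eps .
\]
The records cut the times $1,\dots,\tau_c-1$ into stretches, and the stretch that starts at $v$ is a run of the rule $\tau_{X(v)}$. By the Markov property, $S(c)\triangleq\Ex_c\big[\sum_{v<\tau_c}\beta^v\eta(X(v))\big]$ satisfies
\[
S(c)=\eta(c)+\Ex_c\Big[\sum_{\text{records }v<\tau_c}\beta^vS(X(v))\Big].
\]
Backward induction on the layer gives $S=\rho$. Thus all residuals vanish when the rewards are $R-\eta$.

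For these rewards, suppose that the labels are the exact indices in the layers after that of $c$. Then (F2) shows that $q(c;\lh(c))$ is the residual of $c$, namely $0$. So $\lh(c)$ is the exact index too, and backward induction completes the proof.
\end{proof}

Let $\delta\triangleq\eps/T^3$. Suppose that the layers after $t$ have an $\eps$-exact ranking, and write $\ell_k\triangleq\lh(c_k)$. For a state $c$ in layer $t$, define $k_1\le k_2$ by
\[
c_{k_1}=c+e_1,\qquad c_{k_2+1}=c+e_2 .
\]
For $k_1\le k\le k_2$, a \emph{query} returns a number $\nu_k$ within $\delta$ of $r^{A_k}(c)/w^{A_k}(c)$. We seek a $k$ in this range such that
\begin{equation}
\label{eq:place}
\nu_k\ge\ell_{k+1},\qquad\text{and either }k=k_1\text{ or }\nu_{k-1}<\ell_k .
\end{equation}
We then place $c$ between $c_k$ and $c_{k+1}$, with label $\min\{\nu_k,\ell_k\}$. The ranges $[k_1,k_2]$ of different states in layer $t$ are disjoint, so the placements do not conflict.

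\begin{lemma}
\label{l:insert}
A $k$ satisfying \textup{(\ref{eq:place})} can be found with $O(\log T)$ queries. Inserting layer $t$ raises the largest modulus of a residual by at most $T\delta$.
\end{lemma}
\begin{proof}
We first examine the ends of the range. By Lemma~\ref{l:gap} and (\ref{eq:eps}),
\[
\nu_{k_1}\le\lambda_H(c)+\delta\le\ell_{k_1}+\eps-\gamma+\delta<\ell_{k_1}.
\]
In the perturbed project, with the reward of $c$ left unchanged, the index of $c$ is at least $\ell_{k_2+1}+\gamma-2\eps$. By (F2), $A_{k_2}$ is optimal there at charge $\ell_{k_2+1}$. Using (F1) and returning to the original rewards gives
\[
q^{A_{k_2}}(c;\ell_{k_2+1})\ge\gamma-(T+2)\eps\ge T\delta .
\]
Hence $\nu_{k_2}\ge\ell_{k_2+1}$. Regard the test $\nu_k\ge\ell_{k+1}$ as failing at $k_1-1$. Bisection then finds a failure followed immediately by a success, which is (\ref{eq:place}). This does not require the test to be monotone.

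The new residual is $\rho(c)=q^{A_k}(c;\min\{\nu_k,\ell_k\})$. If $\nu_k\le\ell_k$, its modulus is at most $T\delta$. Otherwise $k>k_1$ and $\nu_{k-1}<\ell_k<\nu_k$. Let $\chi\in[0,1]$ be the discounted probability that the project, started at $c$, leaves $A_{k-1}$ at $c_k$. Since no state is visited twice,
\[
-T\delta\le\rho(c)=q^{A_{k-1}}(c;\ell_k)+\chi\,\rho(c_k)\le T\delta+|\rho(c_k)| . \qedhere
\]
\end{proof}

\subsection{Answering the queries}
A \emph{block} is an interval of layers $[a,b]\subseteq[0,H-1]$ such that $H-1-b=j2^i$ and $H-1-a=(j+1)2^i$, for some integers $i,j\ge0$. We \emph{build} it as soon as layer $a$ has been ranked, in two steps.
\begin{itemize}
\item[1.] List, in ranking order, the states of layers $a,\dots,b$ and of layer $H-1$.
\item[2.] For each prefix of this list that splits layer $a$, store the matrix $\mathbf W_{ab}$ that it determines.
\end{itemize}
Each such prefix is the restriction of a prefix of the whole ranking, so it determines a segment of an admissible path, together with $\theta$. If $b-a=1$, the matrix is given by its definition. Otherwise it is the product of two matrices stored in the halves of the block, which are located by binary search in their lists. Later insertions preserve the order of the ranked states, so a block never has to be updated.

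\begin{lemma}
\label{l:data}
Let $\delta_1=\delta/(128T^2)$ in Proposition~\textup{\ref{pr:quad}}. As long as the ranking is $\eps$-exact\textup{:}
\begin{itemize}
\item[\textup{(a)}] The blocks of one triangle take $O(T^2Q^3\log T)$ time and $O(T^2Q^2\log T)$ space in all.
\item[\textup{(b)}] A query can be answered in $O(Q^2\log T)$ time.
\item[\textup{(c)}] Fixed-point numbers of $O(\log(T/\eps))$ bits suffice.
\end{itemize}
\end{lemma}
\begin{proof}
Keep the ranking in a balanced search tree. Finding the $k$th state, comparing the positions of two states, and inserting a state then take $O(\log T)$ time. A search in a block's list takes $O(\log^2T)$ time, which is dominated by the matrix operations.

(a) There are at most $H/2^i$ blocks of length $2^i$, each listing at most $(2^i+2)H$ states. So $O(T^2\log T)$ matrices are stored, and each costs $O(Q^3)$ time.

(b) For $k_1\le k\le k_2$, the prefix $A_k$ contains $c+e_1$ but not $c+e_2$. It therefore splits layer $t+1$, with $y_{t+1}=c+e_2$. Preceding its boundary by $y_t=c$ gives an admissible path on which $c$ is a corner. By Lemma~\ref{l:bdry}(b), $\sigma_t=(r^{A_k}(c),w^{A_k}(c))$.

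The interval $[t+1,H-1]$ is a concatenation of $O(\log T)$ blocks that are already built. Applying their matrices in turn gives $\mathbf Z_{t+1}$, and one more step of (\ref{eq:crec}) gives $\widetilde\sigma_t$. By Lemma~\ref{l:transfer}, its error is at most $\delta/8$. We allow a further $\delta/16$ for rounding. Since $0\le r\le w$ and $w\ge1$, the ratio of the real parts is within $3\delta/4$ of $r/w$. This leaves room to round the quotient.

(c) The nodes and weights have explicit trigonometric and exponential formulas, which can be evaluated once, at negligible cost. Forming a one-step matrix involves division only by $\theta$, $\bar\theta$ and the $z_l$, whose moduli are at least $T^{-C}$.

The matrix $\mathbf Z_t$ in a query, including the stored products that it uses, is evaluated along a binary tree with fewer than $2T$ nodes. Suppose that each node commits a local error of norm at most $\upsilon$. Expand the computed product. Each term corresponds to a set of $j$ disjoint subtrees, whose products are replaced by the local errors at their roots. The remaining factors merge into at most $j+1$ exact transfer matrices. By Lemma~\ref{l:transfer}, each of these has norm at most $B=T^C$. The total error is therefore at most
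\[
\sum_{j\ge1}(2T\upsilon)^jB^{j+1}\le4TB^2\upsilon,\qquad\text{provided }4TB\upsilon\le1 .
\]
So $\upsilon=(\eps/T)^C$ suffices. The same estimate keeps all intermediate matrices below $T^C$ in norm.
\end{proof}

\subsection{The algorithm and its complexity}
Table~\ref{t:cbi} puts the pieces together.

\begin{table}[htb]
\caption{Compressed boundary insertion algorithm for triangle $H$.}
\label{t:cbi}
\begin{center}
\fbox{\begin{minipage}{5in}
\textbf{ALGORITHM} $\mathrm{CBI}_H$\\
\textbf{Output:} $\{\lh(c)\colon c\in\mathbb X_H\}$
\begin{tabbing}
rank layer $H-1$, with labels $R(c)$ rounded to within $\delta$\\
\textbf{for} \= $t:=H-2$ \textbf{down to} $0$ \textbf{do}\\
\> \textbf{for} \= each state $c$ in layer $t$ \textbf{do}\\
\>\> find $k(c)$ satisfying (\ref{eq:place}) by bisection, querying the blocks\\
\>\> $\lh(c):=\min\{\nu_{k(c)},\ell_{k(c)}\}$\\
\> \textbf{end}\\
\> insert each such $c$ right after the state that had position $k(c)$\\
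\> build the blocks $[t,b]$, from the shortest to the longest\\
\textbf{end}
\end{tabbing}
\end{minipage}}
\end{center}
\end{table}

\begin{theorem}
\label{th:main}
Under Assumption~\textup{\ref{as:prior}}, for all $0<\beta\le1$ and $0<\eps<1$, algorithms $\mathrm{CBI}_1,\dots,\mathrm{CBI}_T$ compute every relevant index value within $\eps$ in
\[
O\big(T^3\log^4T\,\log^3(T/\eps)\big)\ \text{time}\qquad\text{and}\qquad
O\big(T^2\log^3T\,\log^2(T/\eps)\big)\ \text{space},
\]
using numbers of $O(\log(T/\eps))$ bits. The constants depend only on $K$.
\end{theorem}
\begin{proof}
Decrease $\eps$, if necessary, so that (\ref{eq:eps}) holds. We claim that once $j$ layers have been ranked, all residuals are at most $jT\delta$ in modulus. This is clear for $j=1$. If it holds for $j$, then $jT\delta\le\eps/T$, and the ranking is $\eps$-exact by Lemma~\ref{l:stable}. The queries for the next layer are therefore answered correctly, by Lemma~\ref{l:data}. Lemma~\ref{l:insert} now gives the claim for $j+1$. In particular the final ranking is $\eps$-exact, and $|\lh-\lambda_H|\le\eps$.

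A triangle requires $O(T^2\log T)$ queries. By Lemma~\ref{l:data}, its total time is
\[
O\big(T^2Q^3\log T+T^2Q^2\log^2T\big),\qquad Q=O(\log T\,\log(T/\eps)).
\]
There are $T$ triangles, and they can reuse the same space.
\end{proof}

Writing the output takes order $T^3$ steps, so the time bound is optimal up to its logarithmic factors. A single triangle suffices for the infinite-horizon tables.

\begin{corollary}
Let Assumption~\textup{\ref{as:prior}} hold, and let $\beta<1$ and $n\ge1$. The Gittins indices of all states with $|c|\le n$ can be computed within $\eps$ in $O(T^2\log^4T\,\log^3(T/\eps))$ time, where
\[
T=n+\Big\lceil\frac1{1-\beta}\ln\frac2{\eps(1-\beta)}\Big\rceil .
\]
For $n\ge1/(1-\beta)$, the time per index is thus polylogarithmic in $n/\eps$.
\end{corollary}
\begin{proof}
Truncating a stopping time at $d$ lowers the numerator in (\ref{eq:index}) by at most $\beta^d/(1-\beta)$. It does not raise the denominator, which stays at least $1$. So, for $|c|\le n$, the Gittins index exceeds $\lambda_T(c)$ by at most $\eps/2$. Run $\mathrm{CBI}_T$ with accuracy $\eps/2$.
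\end{proof}

\section{General projects with limited transitions}
\label{s:hard}
The $O(T^6)$ bound of \citet{nm11} holds for every project that has boundedly many transitions per state and can reach $O(s^2)$ states within $s$ steps. Such a project also has $O(T^3)$ relevant index values. We show that Theorem~\ref{th:main} is unlikely to extend to this class.

The \emph{$k$-cycle hypothesis} \citep{ancona} states that for every $\eta>0$ there is a $k$ such that $k$-cycles in directed graphs with $m$ arcs cannot be detected in $O(m^{2-\eta})$ time on a word RAM.

\begin{proposition}
\label{pr:hard}
Consider explicitly given projects with rational data of $O(\log T)$ bits each, at most two transitions per state, and at most $(s+1)^2$ states reachable within $s$ steps. Under the $k$-cycle hypothesis, there is no $\eta>0$ for which a word RAM computes all their relevant index values within $\eps$ in time $T^{4-\eta}\log^{O(1)}(T/\eps)$.
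\end{proposition}
\begin{proof}
Fix $k$ and a directed graph with $m$ arcs and no isolated vertices. Color-coding \citep{ayz} supplies $O(\log m)$ colorings of the vertices by $\mathbb Z_k$, such that each $k$-cycle is colored consecutively by one of them. For each coloring, keep the arcs that raise the color by one. Number the vertices of color $0$ as $v=1,\dots,n$, and split each into a source $a_v$ and a sink $b_v$. Replace large out-stars by balanced binary trees. The result is an acyclic graph with $O(m)$ vertices and out-degree at most two, whose paths have at most $D=O(\log m)$ vertices. We must decide whether some $a_v$ reaches $b_v$.

Let $\beta=1$. The project moves to a uniformly chosen successor or, if there is none, to an absorbing state of reward $0$. Give $b_v$ the reward $\lambda_v\triangleq v/(n+1)$, and give all other vertices the reward $1$. Let $p_{vw}$ be the probability of reaching $b_w$ from $a_v$. With at least $D$ periods to go, the optimal net value from $a_v$ at charge $\lambda\in[0,1]$ is
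\[
U_v(\lambda)=u_v(1-\lambda)+\sum_wp_{vw}(\lambda_w-\lambda)^+,
\]
where $u_v$ is the expected number of visits to vertices of reward $1$. Its values and slopes are at most $D$ in modulus. Its second difference at $\lambda_{v-1},\lambda_v,\lambda_{v+1}$ is $p_{vv}/(n+1)$, and $p_{vv}$ is either $0$ or at least $2^{-D}$.

For each $v$ and each $j\in\{v-1,v,v+1\}$, add a probe state of reward $\lambda_j$. It moves to $a_v$ with probability $\kappa\triangleq2^{-D}/(20D^2(n+1))$, and is absorbed otherwise. Its index solves $\lambda=\lambda_j+\kappa U_v(\lambda)$, and so is within $\kappa^2D^2$ of $\lambda_j+\kappa U_v(\lambda_j)$. Take $\eps=\kappa^2$. The second difference of the three computed indices is then at most $8\kappa^2D^2$ if $p_{vv}=0$, and at least $12\kappa^2D^2$ otherwise.

Finally, add a balanced binary tree leading to the probes, and let $S=O(m)$ be the number of states so far. Let the project start along a deterministic path of $\lceil\sqrt S\rceil$ further states, which leads to the root of this tree. The growth condition now holds. For some $T$ of order $\sqrt m$, all probes are relevant with more than $D$ periods to go. The assumed algorithm would thus detect $k$-cycles in time $m^{2-\eta/2}\log^{O(1)}m$ for every fixed $k$, where we may take $\eta\le1$. This contradicts the hypothesis.
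\end{proof}

\section{Conclusions}
\label{s:concl}
For the Bernoulli bandit with a Beta or other smooth prior, the finite-horizon index table can be computed at a cost per entry that is polynomial in $\log T$ and in the number of digits. For exact values, under any nondegenerate prior, the time falls from $O(T^6)$ to $O(T^4\log^2T)$ and the space from $O(T^5)$ to $O(T)$. Both results rest on the staircase shape of the continuation sets and on the exchangeability of the observations.

These are asymptotic bounds, and no computational study is reported. The constants and logarithmic factors in Theorem~\ref{th:main} are large, and we do not claim that algorithm CBI beats calibration at the horizons tested in \citet{nm11}. As in that paper, the exact bound counts AOs and not bits. It remains open whether nearly linear time can be attained uniformly over all priors, and whether the exact table can be computed in substantially fewer than $T^4$ AOs.

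\end{document}
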